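# The Revenue Limits of Semi-norm Pricing for Private Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A market for private data sells noisy answers to linear queries. Its prices should be arbitrage-free: no answer should be cheaper to obtain as a linear combination of other answers. Li, Li, Miklau and Suciu gave a general method for designing such prices. It starts from finitely many semi-norms and combines them with a non-decreasing, subadditive function.

We determine how much revenue this method can lose, compared with the best arbitrage-free price, when each buyer wants one query at one variance. Suppose there are $n\ge2$ data items, $m$ types of buyers and $k$ semi-norms. For $k\le m$, the worst-case ratio is $(m/k)^{1-1/n}$, up to constant factors for fixed $n$, and up to factors polylogarithmic in $m$ for all $n$. For $k\ge m\ge n^2$, it is $\Theta\big(1+\log n/\log(2+\log_m k)\big)$.

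The lower bounds allow arbitrary semi-norms, chosen with full knowledge of the buyers. They yield a distribution of buyers over two data items on which an arbitrage-free price earns infinite expected revenue, while every price produced by the method earns a finite amount.

## 1 Introduction

In the framework of Li, Li, Miklau and Suciu [9], a market maker holds a database of personal information and sells perturbed answers to linear queries. A buyer names a query and a variance, and the market maker quotes a price. Because buyers can average and add the answers they purchase, the prices of different queries constrain one another. A price function that respects these constraints is *arbitrage-free*.

The design method of [9] has two steps. First, every semi-norm $N$ gives an arbitrage-free price $N(\mathbf q)^2/v$ for the query $\mathbf q$ at variance $v$. Second, finitely many such prices may be combined by any non-decreasing, subadditive function. We call the results *synthesized* prices.

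A market maker also cares about revenue. How to choose arbitrage-free prices that are profitable for a given population of buyers has been raised as an open problem for this framework [10, 11]. A first question is whether the search can be confined to synthesized prices. We show that it cannot, and we measure the loss. Throughout, arbitrage means linear arbitrage, as in [9]. Buyers are single-minded, as in [2]: each wants one query at one variance and has a value for it. We obtain three results.

**Few Semi-norms and Polynomial Loss.** With one data item, one semi-norm expresses every arbitrage-free price. With two items and $m$ types of buyers, the best price built from $k\le m$ semi-norms can lose a factor of order $\sqrt{m/k}$. For each fixed number $n\ge2$ of items, the worst-case loss is
$$\Theta\big((m/k)^{1-1/n}\big).$$
For comparison, a flat fee loses at most a factor $m$. Once $n\ge\log m$, a constant number of semi-norms improves on that guarantee by only $O(\log^2m)$.

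**Many Semi-norms and Logarithmic Loss.** With one semi-norm for each type of buyer, the loss falls to $O(\log n)$. Further progress is slow. For $k\ge m\ge n^2$ we determine the worst-case loss up to an absolute constant. It stays at $\Theta(\log n)$ while $k$ is polynomial in $m$, and a constant loss requires $k=m^{n^{\Omega(1)}}$.

**Finite Synthesis and Infinite Loss.** If there are infinitely many types, no finite number of semi-norms guarantees any fraction of the optimal revenue. A single distribution over queries on two data items defeats all synthesized prices.

Sect. 2 gives the model and two tools. Sect. 3 treats $k\le m$ and Sect. 4 treats $k\ge m$. Sect. 5 discusses payments to data owners and the scope of the bounds. Related work and conclusions are in Sects. 6 and 7.

## 2 Basic Concepts

In this section we recall the definitions of [9], add a model of demand, and prove two lemmas. Logarithms are in base 2 unless a base is shown.

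### 2.1 Prices and Buyers

**The Queries.** A query is a pair $(\mathbf q,v)$, with coefficients $\mathbf q\in\mathbb R^n$ and variance $v$. We consider $0<v<\infty$. By the characterization in [9], queries $(\mathbf q_i,v_i)$ *determine* $(\mathbf q,v)$ exactly when there are reals $c_i$ with $\sum c_i\mathbf q_i=\mathbf q$ and $\sum c_i^2v_i\le v$. A price function $\pi\ge0$ is *arbitrage-free* if in every such case $\pi(\mathbf q,v)\le\sum\pi(\mathbf q_i,v_i)$.

The queries $(\mathbf q,v)$ and $(\mathbf q/\sqrt v,1)$ determine each other. We therefore represent a query by the vector $u=\mathbf q/\sqrt v$ and write $\pi(u)$ for its price. Arbitrage-freeness becomes
$$\pi\Big(\sum_ic_iu_i\Big)\le\sum_i\pi(u_i)\qquad\text{whenever }\sum_ic_i^2\le1.\tag{1}$$
The vectors $u_i$ may repeat, and the empty sum gives $\pi(0)=0$. Taking four coefficients equal to $1/2$ gives
$$\pi(u+u')\le2\pi(u)+2\pi(u').\tag{2}$$

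**The Market Maker.** He may use any arbitrage-free price, or he may restrict himself to the following class.

**Definition 1 (Synthesized price).** A price is *$k$-synthesized* if
$$\pi(u)=f\big(N_1(u)^2,\dots,N_k(u)^2\big),$$
where $N_1,\dots,N_k$ are semi-norms on $\mathbb R^n$, and $f:[0,\infty)^k\to[0,\infty]$ is non-decreasing and subadditive with $f(0)=0$.

These prices are arbitrage-free [9, Sect. 3.4]. Compositions of non-decreasing, subadditive functions have the same two properties, so the definition covers repeated use of the combination step.

**The Buyers.** A *market* is a finite list of *types* $(u_j,b_j,w_j)$. A buyer of type $j$ wants the query $u_j\ne0$ and buys it if the price is at most his value $b_j>0$. The weight $w_j>0$ is the mass of such buyers. The revenue of $\pi$ is
$$\mathrm{Rev}(\pi)=\sum_{j:\ \pi(u_j)\le b_j}w_j\,\pi(u_j).$$

**Definition 2 (Revenue ratio).** Let $\mathrm{OPT}$ and $\mathrm{SYN}_k$ be the suprema of $\mathrm{Rev}(\pi)$ over arbitrage-free prices and over $k$-synthesized prices, respectively. Let $\Gamma(n,m,k)$ be the supremum of $\mathrm{OPT}/\mathrm{SYN}_k$ over markets with $n$ items and at most $m$ types.

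Both classes of prices are closed under restriction to a subspace and under composition with a linear map. Thus $\Gamma$ is non-decreasing in $n$, and in any market we may replace $n$ by the dimension of the span of the queries.

**Example 3.** Consider the 2-synthesized price
$$\pi(\mathbf q,v)=\max\{q_1^2/v,\ \min(10,\ 10q_2^2/v)\}.$$
At variance $1$, the first item costs $1$ and the second costs $10$. At variance $0.01$, the first costs $100$ and the second still costs $10$. One semi-norm cannot produce these four prices, because it ranks the two items in the same order at every variance. Our first lower bound repeats this conflict at many scales.

### 2.2 Two Tools

The first tool says that a semi-norm can be small on only a few vectors in general position. Given $T\ge n$, put
$$\theta_t=(1,t,\dots,t^{n-1})\quad(1\le t\le T),\qquad\kappa=nT^{n-1}.$$
Any $n$ of these vectors are linearly independent. For a semi-norm $N$, write $\|N\|=\max_tN(\theta_t)$. Call $t$ *weak for $N$* if $N(\theta_t)<\|N\|/\kappa$.

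**Lemma 4.** At most $n-1$ indices are weak for $N$.

*Proof.* Suppose $t_1,\dots,t_n$ are distinct and weak. Lagrange interpolation writes each $\theta_t$ as a combination of $\theta_{t_1},\dots,\theta_{t_n}$, with coefficients of absolute value at most $T^{n-1}$. Hence $N(\theta_t)\le T^{n-1}\sum_iN(\theta_{t_i})<\|N\|$ for all $t$, a contradiction. ∎

The second tool says that arbitrage-free prices behave convexly, up to a rounding cost. The purchase in its proof is Elfving's allocation from optimal design [5], rounded up. Let $\operatorname{acx}(Y)$ be the convex hull of $Y\cup(-Y)\cup\{0\}$.

**Lemma 5.** Let $\pi$ be arbitrage-free, and let $u_1,u_2,\dots$ be finitely many queries with prices $p_i=\pi(u_i)\in(0,P]$. Put $y_i=u_i/\sqrt{p_i}$. If $\lambda>0$ and $u\in\lambda\operatorname{acx}\{y_i\}$, then $\pi(u)\le\lambda^2+nP$.

*Proof.* Write $u=\sum a_iy_i$ with $\sum|a_i|$ minimal, so that $\sum|a_i|\le\lambda$. A basic optimal solution has at most $n$ nonzero coefficients. For each of them, take $s_i=\lceil\lambda|a_i|/p_i\rceil$ copies of $u_i$, and give each copy the coefficient $a_i/(s_i\sqrt{p_i})$. The combination equals $u$. Its squared coefficients sum to
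$$\sum_i\frac{a_i^2}{s_ip_i}\le\sum_i\frac{|a_i|}{\lambda}\le1.$$
By (1), $\pi(u)\le\sum s_ip_i\le\lambda\sum|a_i|+nP\le\lambda^2+nP$. ∎

## 3 Pricing with Few Semi-norms

In this section we prove our main result.

**Theorem 6.** For $n\ge2$ and $1\le k\le m$,
$$\frac1{6n^2}\Big(\frac mk\Big)^{1-1/n}\ \le\ \Gamma(n,m,k)\ \le\ 175\,n^3\big(\lceil\log n\rceil+2\big)\Big(\frac mk\Big)^{1-1/n}.$$

### 3.1 Few Semi-norms: Lower Bound

We place the buyers at the leaves of a tree. To tell apart the buyers below a node, a semi-norm must nearly vanish on the part that their queries share. Lemma 4 will show that this can happen at only a few nodes.

Let $\beta=\lceil(m/k)^{1/n}\rceil$. Take a rooted tree whose leaves all have depth $n$. The root has $k\beta$ children and every other internal node has $\beta$ children, so there are $k\beta^n\ge m$ leaves.

Number the non-root nodes $1,\dots,T$ in post-order, and identify each node with its number. The subtree of a non-root node $a$ is then an interval of integers ending at $a$. With $\theta_t$ and $\kappa$ as in Sect. 2.2, set
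$$R=2^{m+4}\kappa,\qquad U_a=\sum_tR^t\theta_t,$$
where the sum runs over $a$ and its non-root ancestors. Let $a_1<\dots<a_m$ be the first $m$ leaves. The market is
$$u_j=U_{a_j},\qquad b_j=4^j,\qquad w_j=4^{-j}\qquad(1\le j\le m).\tag{3}$$

**Proposition 7.** In the market (3), an arbitrage-free price charges every buyer his full value. Hence $\mathrm{OPT}=m$.

*Proof.* The leaf $a_j$ has $n-1$ proper ancestors other than the root. Choose a nonzero linear functional $\varphi_j$ that vanishes on their vectors $\theta_t$. These ancestors are weak for the semi-norm $N=|\varphi_j|$. By Lemma 4, $a_j$ is not weak, so
$$|\varphi_j(u_j)|=R^{a_j}N(\theta_{a_j})\ge R^{a_j}\|N\|/\kappa>0.$$

Let $i<j$. If the subtree of $t$ contains $a_i$ but not $a_j$, then $t<a_j$. All other terms of $u_i$ are annihilated by $\varphi_j$. Therefore
$$|\varphi_j(u_i)|\le\|N\|\sum_{t<a_j}R^t\le2\|N\|R^{a_j-1}.$$
Rescale so that $\varphi_j(u_j)=1$. Then $|\varphi_j(u_i)|\le2\kappa/R\le2^{-m}$ for $i<j$. Define
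$$\pi^*(u)=\max_j\ 4^j\min\{1,\varphi_j(u)^2\}.\tag{4}$$
This price is $m$-synthesized, hence arbitrage-free. At $u_i$, the terms with $j>i$ are at most $1$, those with $j<i$ are less than $4^i$, and the term $j=i$ equals $4^i$. ∎

**Proposition 8.** In the market (3), every $k$-synthesized price has revenue at most $3n^2k\beta$.

*Proof.* First fix one semi-norm $N$. Call a non-root node $a$ *light* if
$$N(U_a)<6\|N\|R^{a-1}.$$
For every leaf $\ell$ below $a$ we have $N(U_\ell-U_a)\le2\|N\|R^{a-1}$. If $a$ is not light, then $N(U_\ell)$ lies between $\frac23N(U_a)$ and $\frac43N(U_a)$. Consequently,
$$N(U_\ell)\le2N(U_{\ell'})\quad\text{for all leaves }\ell,\ell'\text{ below a non-root node that is not light.}\tag{5}$$

Declare the root *open*. Declare any other internal node open if it is light and its parent is open. Suppose $a'<a$ are open siblings. Since $R^a\theta_a=U_a-U_{a'}+R^{a'}\theta_{a'}$, we get
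$$R^aN(\theta_a)<13\|N\|R^{a-1}.$$
As $R>13\kappa$, the index $a$ is weak. So all open children of a node, except possibly the first, are weak.

The number of open nodes at depth $d$ is thus at most the number at depth $d-1$ plus the number of weak nodes at depth $d$. By Lemma 4, each depth has at most $n$ open nodes. Hence there are at most $n(n-1)$ open nodes besides the root.

Now let $\pi$ be synthesized from $N_1,\dots,N_k$, and let $O$ be the set of nodes that are open for at least one of them. This set is closed under taking ancestors and contains no leaf. A *block* is the set of leaves in the subtree of a node that is outside $O$ but whose parent is in $O$. The blocks partition the leaves, and their number is at most
$$k\beta+kn(n-1)\beta\le n^2k\beta.$$

Consider a block with more than one leaf. Its top node is internal and is open for none of the semi-norms. For each $N_h$, that node or one of its non-root ancestors is therefore not light. By (5), any two types $i,j$ in the block satisfy $N_h(u_i)\le N_h(2u_j)$ for all $h$. Monotonicity of $f$ and (2) give
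$$\pi(u_i)\le\pi(2u_j)\le4\pi(u_j).$$

In any block with a sale, let $j$ be the smallest type that buys. All prices in the block are at most $4^{j+1}$. The block therefore yields at most $1+\sum_{i>j}4^{j+1-i}<3$. ∎

Since $\beta\le2(m/k)^{1/n}$, the two propositions give the lower bound in Theorem 6.

### 3.2 Increasing Subsequences

The upper bound rests on a geometric statement in the spirit of the Erdős–Szekeres theorem [6]. Suppose each of $L$ vectors in $\mathbb R^n$ lies outside the symmetric convex hull of its predecessors. Then some semi-norm is approximately increasing along a subsequence of length about $L^{1/n}$. We need a version in which each vector is replaced by a weighted set of vectors.

**Lemma 9.** Let $n\ge2$, $\eta=1/(4n)$, $1\le d\le n$ and $2d\eta\le\rho\le1$. Let $E$ be a $d$-dimensional normed space with closed unit ball $B$. Let $A_1,\dots,A_L$ be disjoint, finite, nonempty sets of indices, called *layers*. Each index $j$ has a positive weight and a vector $y_j\in E$. Assume that
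$$y_j\notin\rho\operatorname{acx}\big(B\cup\{y_i:\ i\text{ is in an earlier layer than }j\}\big)\quad\text{for all }j.\tag{6}$$
If $L\ge\beta^d$ for an integer $\beta\ge1$, then there are a semi-norm $N\le\|\cdot\|$ and a set $S$ of indices such that:

1. In at least $\beta$ layers, $S$ holds at least a fraction $\frac1n(1-\frac1n)^{d-1}$ of the weight.
2. Every $j\in S$ has $N(y_j)\ge\eta$, and $N(y_j)\ge\eta N(y_i)$ for all $i\in S$ in earlier layers.

*Proof.* We use induction on $d$. Scan the layers in order while maintaining a radius $r$, initially $1$. Call an index $j$ of the current layer *long* if $\|y_j\|\ge\eta r$, and *short* otherwise. If the long indices hold at least a fraction $1/n$ of the layer's weight, call the layer a *record*. In that case add its long indices to $S$, and replace $r$ by the maximum of $r$ and the norms of their vectors. Otherwise change nothing.

If there are at least $\beta$ records, then $S$ and $N=\|\cdot\|$ satisfy both claims. This always happens when $d=1$. In that case the hull in (6) contains $rB$, so $\|y_j\|>\rho r\ge\eta r$ and every index is long.

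Suppose now that $d\ge2$ and there are $c\le\beta-1$ records. By (6), every vector has norm greater than $\rho$, so the first layer is a record. The other layers that are not records form at most $c$ consecutive runs. One run has length at least
$$\frac Lc-1\ge\frac{\beta^d}{\beta-1}-1\ge\beta^{d-1}.$$

The radius $r$ is constant during this run. The run contains short indices, so $\rho<\eta r$, and in particular $r>1$. Thus $r=\|z\|$ for some vector $z$ from a layer before the run.

Keep only the short indices of the run. They hold more than a fraction $1-1/n$ of the weight of each of its layers. Map their vectors to $E/\operatorname{span}(z)$, with the quotient norm, whose unit ball is the image of $B$. We claim that (6) holds there with $\rho'=\rho-2\eta$.

If it fails at $j$, then $y_j=\rho'y+\tau z$ for some real $\tau$, where $y$ is in the symmetric convex hull of $B$ and the earlier kept vectors. We have $\|y_j\|<\eta r$ and
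$$\|\rho'y\|\le\rho\max(1,\eta r)\le\eta r.$$
Hence $|\tau|\le2\eta$, and so $\rho'+|\tau|\le\rho$. This contradicts (6) in $E$ and proves the claim.

Since $\rho'\ge2(d-1)\eta$, the induction hypothesis applies in the quotient. Composing the resulting semi-norm with the quotient map gives both claims in $E$. ∎

### 3.3 Few Semi-norms: Synthesis

Fix a market and an arbitrage-free price $\pi$ with positive revenue. Discard the types that do not buy or that pay nothing. For the others, write $p_j=\pi(u_j)$ and $y_j=u_j/\sqrt{p_j}$. Call $\lfloor\log p_j\rfloor$ the *level* of $j$.

Let $D=\lceil\log n\rceil+2$. Some residue class of levels modulo $D$ carries at least $\mathrm{Rev}(\pi)/D$. Keep only that class. Its nonempty levels, in increasing order, are our layers $A_1,\dots,A_L$, where $L\le m$. Prices within a layer differ by a factor less than $2$. If $i$ is in an earlier layer than $j$, then $p_i<p_j/(2n)$.

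No $y_j$ lies in $\frac12\operatorname{acx}\{y_i: i\text{ in an earlier layer}\}$. Otherwise Lemma 5, with $\lambda=\sqrt{p_j}/2$, would give $p_j\le p_j/4+p_j/2$. These finitely many hulls are compact. So for a small enough Euclidean ball $B_0$ around the origin,
$$y_j\notin\tfrac12\operatorname{acx}\big(B_0\cup\{y_i:\ i\text{ is in an earlier layer than }j\}\big)\quad\text{for all }j.\tag{7}$$
Let $B_l$ be the symmetric convex hull of $B_0$ and the vectors $y_i$ of the layers before $A_l$. It is the unit ball of a norm.

The next lemma turns approximately increasing semi-norms into revenue.

**Lemma 10.** Let $0<\eta\le1/2$ and let $S$ be a set of kept types. Suppose each $j\in S$ is assigned a semi-norm $N_j$ such that $N_j(y_j)>0$, and $N_j(y_j)\ge\eta N_j(y_i)$ for all $i\in S$ in earlier layers. If at most $k$ distinct semi-norms are used, then $\mathrm{SYN}_k\ge\eta^2\sum_{j\in S}w_jp_j$.

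*Proof.* The price
$$\pi'(u)=\max_{j\in S}\ \eta^2p_j\min\Big\{1,\frac{N_j(u)^2}{N_j(u_j)^2}\Big\}$$
is $k$-synthesized. Evaluate it at $u_i$ for $i\in S$. If $j$ is in the same layer as $i$ or an earlier one, its term is at most $2\eta^2p_i\le p_i$. If $j$ is in a later layer, its term is at most $\eta^2p_iN_j(y_i)^2/N_j(y_j)^2\le p_i$. The term $j=i$ equals $\eta^2p_i$. Thus $\eta^2p_i\le\pi'(u_i)\le p_i\le b_i$. ∎

Let $V_1\ge\dots\ge V_L$ be the revenues of the layers under $\pi$, in sorted order. We apply Lemma 10 in two ways.

**One semi-norm per layer.** Take the $\min(k,L)$ most profitable layers. To each type in such a layer $A_l$, assign the norm with unit ball $B_l$. By (7), Lemma 10 applies with $\eta=1/2$, so
$$V_1+\dots+V_{\min(k,L)}\le4\,\mathrm{SYN}_k.\tag{8}$$
In particular, for all $m$ and $k$,
$$\Gamma(n,m,k)\le4D\max(1,m/k).\tag{9}$$

**One semi-norm per group of layers.** Let $k<s\le L$, and put $\beta=\lfloor(s/k)^{1/n}\rfloor\ge\frac12(s/k)^{1/n}$. Take the $k\beta^n$ most profitable layers. Each has revenue at least $V_s$. Arrange them by increasing level, and cut this list into $k$ groups of $\beta^n$ layers.

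For a group whose first layer is $A_l$, apply Lemma 9 with $d=n$, $\rho=1/2$, unit ball $B_l$ and weights $w_jp_j$. Its hypothesis follows from (7). Assign the resulting semi-norm to the types it selects. Vectors from earlier groups lie in $B_l$, so this semi-norm is at most $1$ on them, while it is at least $\eta=1/(4n)$ on the selected vectors.

Lemma 10 therefore applies to the union of the $k$ selected sets. Since $(1-1/n)^{n-1}\ge1/e$,
$$\mathrm{SYN}_k\ge\frac1{16n^2}\cdot\frac{k\beta V_s}{en}\ge\frac{k(s/k)^{1/n}}{32e\,n^3}\,V_s.$$
Summing over $s$, and using $n\ge2$, gives
$$\sum_{s>k}V_s\le32e\,n^3\,\mathrm{SYN}_k\int_0^{L/k}x^{-1/n}\,dx\le64e\,n^3(L/k)^{1-1/n}\,\mathrm{SYN}_k.$$
Together with (8) and $64e<174$, this yields
$$\mathrm{Rev}(\pi)\le175\,n^3D\,\max(1,L/k)^{1-1/n}\,\mathrm{SYN}_k.\tag{10}$$
As $L\le m$, the proof of Theorem 6 is complete. ∎

### 3.4 Consequences

The following corollaries are proved in the appendix. The first removes the dependence on $n$ from the constants. The second counts individual buyers instead of types.

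**Corollary 11.** For $n\ge2$, $m\ge4$ and $1\le k\le m$, the quotient $\Gamma(n,m,k)/(m/k)^{1-1/n}$ lies between $\Omega(1/\log^2m)$ and $O(\log^4m)$, with absolute constants.

**Corollary 12.** Fix $n\ge2$. Over markets with at most $M\ge2$ buyers, each of weight one, the worst ratio $\mathrm{OPT}/\mathrm{SYN}_k$ is $\Theta\big(1+((\log M)/k)^{1-1/n}\big)$.

**Corollary 13.** For $n=2$ there is a probability distribution on countably many types with the following properties. Some finite-valued arbitrage-free price has infinite expected revenue. For every $k$, every $k$-synthesized price has finite expected revenue.

## 4 Pricing with Many Semi-norms

By (9), $m$ semi-norms reduce the loss to $O(\log n)$. In this section we determine what additional semi-norms achieve.

**Theorem 14.** For $n\ge2$ and $k\ge m\ge n^2$,
$$\Gamma(n,m,k)=\Theta\Big(1+\frac{\log n}{\log(2+\log_mk)}\Big),$$
with absolute constants.

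The obstacle differs from that of Sect. 3. A buyer may need $n$ other queries to derive the one he wants. A synthesized price sees only $k$ semi-norms, and a much smaller set of queries can dominate his query in all of them.

### 4.1 Many Semi-norms: Lower Bound

Put $L=\lfloor\log n\rfloor+1$. Since $\Gamma\ge1$, we may assume that $n$ is large enough for $\sqrt n\ge2L^2$ to hold. Let $h=\lfloor m/L\rfloor$ and $T=hL$, and use the vectors $\theta_t$ of Sect. 2.2. Divide the indices into classes $0,\dots,L-1$, each of size $h$. An index $t$ in class $l$ defines the type
$$u_t=\kappa^{-l}\theta_t,\qquad b_t=2^l,\qquad w_t=2^{-l}/h.$$
Each class has total weighted value $1$, and all values lie in $[1,n]$.

Define
$$\pi^*(u)=\min\Big\{n,\ \min\Big\{\sum_{t\in S}b_t:\ u\in\operatorname{span}\{\theta_t:t\in S\}\Big\}\Big\}.$$
The inner minimum satisfies (1), because we can take unions of spanning sets. The cut-off at $n$ preserves (1). A set that omits $t$ and spans $\theta_t$ has at least $n$ members, so its cost is at least $n$. Hence $\pi^*(u_t)=b_t$ for all $t$, and $\mathrm{OPT}=L$.

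Now let $\pi$ be synthesized from $N_1,\dots,N_k$. Call a class *busy* if at least $h/L$ of its types buy. The classes that are not busy yield at most $1$ in total. If there is a busy class, let $l$ be the lowest one, and let $G$ be the set of its types that buy. Then
$$\frac{|G|}{n}\ge\frac{m}{2L^2n}\ge m^{1/4}.$$

Draw $s=\lfloor4\log_mk\rfloor+1$ members of $G$ independently and uniformly. By Lemma 4, the probability that all are weak for a given semi-norm is at most $m^{-s/4}<1/k$. So some set $S\subseteq G$ of size at most $s$ contains, for each $i$, an index that is not weak for $N_i$.

For every type $t$ in a class above $l$ and every $i$, it follows that
$$N_i(u_t)^2\le\big(\kappa^{-l-1}\|N_i\|\big)^2\le\sum_{t'\in S}N_i(u_{t'})^2.$$
Monotonicity and subadditivity of $f$ give $\pi(u_t)\le\sum_{t'\in S}\pi(u_{t'})\le s2^l$. Class $l+d$ therefore yields at most $\min(1,s2^{-d})$, and
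$$\mathrm{Rev}(\pi)\le1+\sum_{d\ge0}\min(1,s2^{-d})\le\log s+4.$$
Thus $\Gamma\ge L/(\log s+4)$. With $\Gamma\ge1$, this proves the lower bound.

### 4.2 Many Semi-norms: Synthesis

If $\log_mk<5$, the upper bound follows from (9). Otherwise set
$$s=\Big\lfloor\frac{\log_mk-1}{2}\Big\rfloor\ge2,\qquad a=\lfloor\log s\rfloor,\qquad g=\lceil\log(8n)\rceil.$$
Fix an arbitrage-free price $\pi$, and define $p_j$, $y_j$ and levels for all paying types as in Sect. 3.3.

Alternately keep $a$ consecutive levels and discard the next $g$. Some shift of this pattern retains at least a fraction $a/(a+g)$ of the revenue. Call each retained stretch a *band*. Prices in one band differ by a factor less than $s$. If $i$ is in a lower band than $j$, then $p_i<p_j/(8n)$. For a finite multiset $S$ of kept types, write $p(S)=\sum_{i\in S}p_i$. Sums over $S$ count multiplicity.

**Choosing the semi-norms.** Consider a kept type $j$ and a multiset $S$ from the band of $j$ with $p(S)<p_j/8$. Then $|S|\le s$, so the number of such pairs $(j,S)$ is at most
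$$m(m+1)^s\le m^{2s+1}\le k.$$
For each pair, form the compact convex sets
$$K=\Big\{\sum_{i\in S}c_iu_i:\ \sum_{i\in S}c_i^2\le1\Big\},\qquad K'=\frac{\sqrt{p_j}}2\operatorname{acx}\{y_i:\ i\text{ in a lower band}\}.$$
By (1), prices on $K$ are less than $p_j/8$. By Lemma 5, prices on $K'$ are at most $p_j/4+p_j/8$. By (2), prices on $K+K'$ are then less than $p_j$, so $u_j\notin K+K'$.

Strict separation gives a linear functional $\varphi=\varphi_{j,S}$ with
$$\varphi(u_j)>\Big(\sum_{i\in S}\varphi(u_i)^2\Big)^{1/2}+\frac{\sqrt{p_j}}2\max_{i\text{ in a lower band}}|\varphi(y_i)|.\tag{11}$$
An empty maximum is zero. Our semi-norms are the functions $|\varphi_{j,S}|$. Let $\Phi(u)$ be the vector of their squares at $u$.

**Choosing the combining function.** Let $f(z)$ be the infimum of $p(S)$ over all finite multisets $S$ of kept types with $\sum_{i\in S}\Phi(u_i)\ge z$ coordinatewise, cut off at $\max_jp_j$. This function is non-decreasing and subadditive, and $f(0)=0$. So $\pi'=f\circ\Phi$ is $k$-synthesized, and clearly $\pi'(u_j)\le p_j$.

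We claim that $\pi'(u_j)\ge p_j/8$. A multiset $S$ with $p(S)<p_j/8$ has no member in a band above that of $j$. Split it into a part $S_1$ in the band of $j$ and a part $S_0$ in lower bands. For $\varphi=\varphi_{j,S_1}$,
$$\sum_{i\in S_0}\varphi(u_i)^2=\sum_{i\in S_0}p_i\varphi(y_i)^2\le\frac{p_j}8\max_{i\text{ in a lower band}}\varphi(y_i)^2.$$
Squaring (11) now gives $\sum_{i\in S}\varphi(u_i)^2<\varphi(u_j)^2$. So $S$ is not admissible in the definition of $f(\Phi(u_j))$, which proves the claim.

Every kept type therefore buys under $\pi'$ and pays at least $p_j/8$. Hence $\Gamma\le8(1+g/a)$. Since $g=O(\log n)$ and $a=\Omega(\log(2+\log_mk))$, Theorem 14 follows. ∎

## 5 Discussion

### 5.1 Paying the Data Owners

A balanced framework in the sense of [9] must also compensate the data owners. The lower bounds of Theorems 6 and 14 remain valid for the profit left after these payments.

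Consider the Laplace mechanism with the linear contracts of [9, Sect. 6.2]. Its micro-payments sum to $\mu(u)$, where $\mu$ is a fixed weighted $\ell_1$ norm. It is shown there that $\mu$ is arbitrage-free, and that every arbitrage-free price that is at least $\mu$ gives a balanced framework.

Take either lower-bound market and multiply all variances by a large constant, rescaling $\pi^*$ accordingly. This changes neither $\mathrm{OPT}$ nor $\mathrm{SYN}_k$. For any $0<\delta<1$, we can arrange in this way that $\mu(u_j)\le\delta b_j$ for every type. The price $\max(\pi^*,\mu)$ is then balanced and makes a profit of at least $(1-\delta)\mathrm{OPT}$. The profit of a $k$-synthesized price is at most $\mathrm{SYN}_k$.

### 5.2 Scope of the Bounds

Proposition 8 uses only that $f$ is non-decreasing and that the resulting price is arbitrage-free. Admitting further non-decreasing combining functions therefore cannot avoid the lower bound of Theorem 6. This covers any arbitrage-free price obtained with the geometric mean, which is listed among the operations in the arXiv version of [9]. That operation is not subadditive: $|q_1q_2|/v$ gives away each of two items but charges for their sum.

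The values in the market (3) span an exponential range. For fixed $n$ this is unavoidable, since (10) bounds the loss in terms of the number of price levels. Corollary 12 states what remains when the loss is measured against the number of individual buyers.

Our upper bounds convert a given arbitrage-free price into a synthesized one. They do not give an efficient algorithm for finding an optimal price, and they are proved only for single-minded buyers.

## 6 Related Work

The model and the synthesis method are due to Li, Li, Miklau and Suciu [9], who do not consider demand. Roth's commentary [11] and Pei's survey [10] list profit maximization among the open problems of that framework.

Chen, Koutris and Kumar [4] study revenue when a single model is sold at different noise levels. They show that arbitrage-freeness is equivalent to monotonicity and subadditivity in the inverse variance. This corresponds to our case $n=1$, in which synthesis loses nothing. Theorem 6 shows that the situation changes at $n=2$. Wu et al. [12] give hardness results and algorithms for arbitrage-free menus of general experiments.

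Chawla, Deep, Koutris and Teng [2] compare simple and optimal prices for deterministic queries, and we take the single-minded demand model from them. They show that flat prices, item prices, and maxima of a constant number of item prices can lose a factor logarithmic in the number of buyers. They ask what a growing number of components can achieve. We answer the analogous question for noisy linear queries, where the components are arbitrary semi-norms. The two settings differ, as the exponent $1-1/n$ in Corollary 12 shows.

Arbitrage-freeness resembles the buy-many constraint in mechanism design. Building on Briest et al. [1], Chawla, Teng and Tzamos [3] show that item pricing is within $O(\log n)$ of every buy-many mechanism for $n$ goods. They also give a matching lower bound for mechanisms with description length $2^{o(n^{1/6})}$. These are the closest precedents for (9) and Theorem 14. Our lower bounds place no limit on description length. Moreover, Corollary 13 shows that for noisy queries no fixed number of semi-norms has a guarantee depending on $n$ alone.

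Infinite gaps between simple and optimal mechanisms were found by Briest et al. [1] and, for two goods, by Hart and Nisan [8], in settings where a buyer purchases only once. Corollary 13 is modeled on those results, but its optimal price withstands repeated purchases. Equal-revenue weights and the grouping of buyers by price level are standard devices; see [7, 8].

## 7 Conclusions

We have measured the revenue lost by building arbitrage-free prices from $k$ semi-norms, for $m$ types of single-minded buyers. For $k\le m$ and a fixed number $n\ge2$ of data items, the worst-case loss is $\Theta((m/k)^{1-1/n})$. For $k\ge m\ge n^2$, it is logarithmic in $n$ when $k$ is polynomial in $m$, and constant only when $k=m^{n^{\Omega(1)}}$.

The two sides of Theorem 6 differ by a polynomial in $n$, and closing that gap remains open. It is also open whether the upper bounds extend to buyers who trade accuracy against price.

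## A Proof of Corollary 11

For $n\le\log m$, apply Theorem 6. For $n>\log m$, the quantity $(m/k)^{1-1/n}$ lies between $m/(2k)$ and $m/k$. Theorem 6 in dimension $\lceil\log m\rceil\le n$ gives $\Gamma=\Omega(m/(k\log^2m))$. The queries span a space of dimension at most $m$, so (9) gives $\Gamma=O((m/k)\log m)$. ∎

## B Proof of Corollary 12

For the lower bound, let $m=\lfloor\log_4M\rfloor$. If $m<k$, the claimed bound is constant and holds trivially. Otherwise take the market (3) with $4^{m-j}$ individual buyers of type $j$. It has fewer than $M$ buyers and the same revenue ratio as before.

For the upper bound, let an arbitrage-free price have revenue $V>0$. Discard the buyers who pay less than $V/(2M)$, losing at most $V/2$. The remaining payments lie in $[V/(2M),V]$, so they occupy $O(\log M)$ levels. Apply (10) to these buyers. ∎

## C Proof of Corollary 13

For each $r\ge1$, take the market (3) with $n=2$, $k=r$, and $m$ large enough that $\mathrm{OPT}/\mathrm{SYN}_r\ge2^r$. Call it $\mathcal M_r$, and let $\pi_r^*$ be its price (4). This price is at most the largest value in $\mathcal M_r$. It is also at most a constant times $\|u\|_2^2$.

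Multiplying all values, all weights, or all query vectors by a positive constant preserves the revenue ratio. We use these operations on $\mathcal M_1,\mathcal M_2,\dots$ in turn, rescaling $\pi_r^*$ along with its market.

1. Scale the values of $\mathcal M_r$ so that each is at least $2^r$ and at least every value in the earlier markets.
2. Scale its weights so that $\sum_jw_jb_j=1$. Its total weight is then at most $2^{-r}$.
3. Scale up its query vectors until $\pi_r^*(u)\le\|u\|_2^2$ for all $u$, and $\pi_r^*\le1$ on all queries of the earlier markets.

The price $\pi^*=\sup_r\pi_r^*$ is finite-valued and satisfies (1). At a query of $\mathcal M_r$, the price $\pi_r^*$ equals the buyer's value, and by steps 1 and 3 no other term of the supremum exceeds that value. So $\pi^*$ earns $1$ from each market, and infinite revenue from their union.

A $k$-synthesized price earns at most $1$ from $\mathcal M_r$ when $r<k$. When $r\ge k$ it is also $r$-synthesized, so it earns at most $2^{-r}$. Its total revenue is at most $k$. The union has total weight at most $1$, and normalizing the weights gives the required distribution. ∎
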